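# The Price of Cancellation in Online Service Request Duplicating

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge node can meet a very small outage target $\epsilon$ by duplicating each request to several unreliable vehicles. Cancelling the slower duplications saves computation but hides their latencies. We determine how much this slows learning. We consider $N$ always-available vehicle types with known costs and independent discrete latencies, each missing the deadline with at least a constant probability. The loss is the largest of the latency regret and the cost and outage violations, with each violation measured relative to its budget. Suppose that the remaining duplications are cancelled after the $j$th result, and let $\Psi=\Pr(\mathrm{Bin}(N,1-\epsilon^{1/N})<j)$. For $\epsilon\le0.1$, $N\ge\max\{10,\ln(1/\epsilon)\}$ and $T\ge N^7/\Psi$ requests, the minimax loss is $\sqrt{NT/\Psi}$ up to logarithmic factors. Immediate cancellation therefore costs a factor of $\epsilon^{-1/2}$. With many types, removing the polynomial dependence on $1/\epsilon$ requires waiting for about $\ln(1/\epsilon)$ results. Sparing one random duplication per request on average also removes it. Finally, extreme-value constraints on the excess latency raise the loss to order $T^{2/3}$ for horizons up to order $\epsilon^{-3}$, even without cancellation.

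**Index Terms**—Vehicular edge computing, service request duplication, service-level reliability, censored feedback, regret lower bound

## 1 Introduction

Vehicular applications may require outage probabilities as small as $10^{-9}$, while a single server vehicle may miss its deadline several percent of the time. Duplication closes this gap, because a request fails only when all of its duplications fail. Li *et al.* [1] study how an Edge Node (EN) can learn where to duplicate under cost and reliability constraints, and report a latency regret of $O(\sqrt{T\log T})$.

Their design lets every duplication run to completion. One reason they give is that the slower results help the learning algorithm [1, Section 3.1]. It is natural to try to improve the design by cancelling those duplications, since without constraints one can learn from the fastest result alone [5], [6]. We ask how far this improvement can go under a reliability requirement. The question raises three challenges.

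First, reliability has its own scale. A violation of $\sqrt T$ outages exceeds the whole allowance $\epsilon T$ until $T$ reaches $\epsilon^{-2}$. Second, reliability and observability conflict. A vehicle is observed near the deadline only if the other duplications are slow, which a reliable duplication set makes rare. Third, the EN cannot freely test small sets, because it may be allowed far less than one outage in expectation.

For the first challenge, we measure outage violations in units of $\epsilon$. For the second, we identify the probability with which a duplication remains observable at the deadline in the worst case. For the third, we certify smaller sets before using them.

The main contributions are as follows. They hold in the model of Section 3, which assumes independent discrete latencies, known costs, permanent availability and a floor $p$ on each type's failure probability.

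- We prove a lower bound for every algorithm that cancels after $j$ results, even if it may adaptively spare a limited number of duplications (Theorem 1).
- We give an algorithm that matches this bound up to logarithmic factors, for fixed $p$, after an explicit start-up period (Theorem 2).
- We show that the extreme-value constraints of [1] force loss of order $T^{2/3}$ for horizons up to order $\epsilon^{-3}$. The exponent is attained without cancellation (Theorem 3).
- For $N$ much larger than $\ln(1/\epsilon)$ but subpolynomial in $1/\epsilon$, we obtain the exact power of $1/\epsilon$ at which learning becomes possible (Corollary 1).

Section 2 reviews related work and Section 3 gives the model. Section 4 formulates the problem and proves the lower bound. Section 5 presents the algorithm and its limitations. Section 6 evaluates cancellation rules, and Section 7 concludes.

## 2 Related Work

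We group earlier work into three categories.

*Service Duplication.* Joshi *et al.* [7] analyze the latency and cost of redundancy with cancellation when the service distribution is known. Sun *et al.* [8] and Li *et al.* [1] learn duplication sets online. The algorithm of [1] builds on the distributional confidence bounds of Chen *et al.* [2]. Hu and Ghuge [3] obtain $\tilde O(\sqrt{NT})$ regret for a class of problems that includes best-of-$K$ selection. These learning algorithms observe every selected arm, so their bounds do not price cancellation.

*Learning From the Winner.* Simchowitz *et al.* [4] study how a maximum hides information about individual Bernoulli arms in best-subset identification. Wang *et al.* [5] and Chen *et al.* [6] obtain sublinear regret from the winning value and its index, for discrete and continuous outcomes respectively. These are the closest feedback models to ours. They correspond to $j=1$ and have no outage constraint. Our estimator follows the Kaplan–Meier idea [12] of pooling the observations still at risk at each time.

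*Learning Under Small Budgets.* Angjelichinoski *et al.* [11] show that nonparametric reliability guarantees for one wireless channel need on the order of $1/\epsilon$ samples. Bandits with knapsacks [9], with $\epsilon T$ outages as the budget, give a loss of order $\sqrt{T/\epsilon}$ times the square root of the number of actions. Our results determine by how much the independence of the duplications improves on this dependence on $\epsilon$. Our optimistic linear program follows Agrawal and Devanur [10].

## 3 System Model

### 3.1 Latency, Cost and Reliability

There are $N$ server types, all available for each of $T$ requests. Time is measured in ticks. Type $v$ has latency $L_v\in\{1,\dots,D\}$ with unknown survival function $S_v(x)=\Pr(L_v>x)$. Latencies are independent across types and requests, and their distributions do not change.

A duplication set $A\subseteq[N]$ has latency $L_A=\min_{v\in A}L_v$, with $L_\emptyset=D$. For a deadline $1\le d<D$, its normalized mean latency and outage probability are
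$$\ell(A)=\frac1D\sum_{x=0}^{D-1}\prod_{v\in A}S_v(x),\qquad P(A)=\prod_{v\in A}S_v(d).$$
We assume $S_v(d)\ge p$ for a known $p>0$. Thus very high reliability can only come from duplication.

The cost is $c(A)=\sum_{v\in A}c_v$, with known $c_v\ge0$. The budget $C^B>0$ covers at least one average duplication, so $c([N])\le NC^B$. Costs do not depend on cancellation, which isolates its effect on learning.

### 3.2 Cancellation

Fix an integer $j\ge1$ and a number $\theta\in[0,1]$. At the end of the first tick by which at least $j$ results have arrived, the unfinished duplications are cancelled. At that moment the EN may *spare* some of them, and these run to completion. The expected total number spared is at most $\theta NT$.

A duplication is *live* at tick $x$ if it has neither finished nor been cancelled before that tick. The EN sees whether each live duplication finishes in the current tick. Immediate cancellation is the case $j=1$, $\theta=0$. The design of [1] is the case $j>N$.

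### 3.3 Correlation of Reliability and Observability

Define
$$\lambda=\ln\frac1\epsilon,\qquad \Psi=\Pr\big(\mathrm{Bin}(N,1-\epsilon^{1/N})<j\big)=\epsilon\sum_{i<j}\binom Ni(e^{\lambda/N}-1)^i,\qquad \psi=\max\{\Psi,\theta\}.$$
The next lemma is a form of the classical comparison of $k$-out-of-$n$ systems [13].

**Lemma 1.** *Consider at most $N$ independent trials that all fail with probability $R>0$. Fewer than $j$ of them succeed with probability at least $\min\{1,R/\epsilon\}\Psi$.*

*Proof.* Add trials that always fail until there are $N$. Move two failure probabilities $s_1,s_2$ closer together while keeping their product fixed. The probability that neither trial succeeds is unchanged, and the probability $1-s_1-s_2+s_1s_2$ that both succeed increases. So the number of successes increases stochastically.

Finitely many such moves make all failure probabilities equal. The probability in question is therefore at least
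$$\Pr\big(\mathrm{Bin}(N,1-R^{1/N})<j\big)=R\sum_{i<j}\binom Ni(R^{-1/N}-1)^i .$$
If $R\ge\epsilon$, the left side is at least $\Psi$. If $R<\epsilon$, the sum is at least $\Psi/\epsilon$. □

We also use that, for $n\le N$,
$$\binom ni(e^{\lambda/n}-1)^i\le e^{i\lambda(1/n-1/N)}\binom Ni(e^{\lambda/N}-1)^i. \tag{1}$$
Indeed, $\binom ni/n^i$ is nondecreasing in $n$, and the logarithm of $(e^x-1)/x=\int_0^1e^{sx}ds$ has derivative at most 1.

## 4 Problem Formulation and Analysis

### 4.1 Oracle Solution and Loss

Extend set functions to distributions $\mu$ over sets by taking expectations. The Oracle solves
$$\text{P1}:\quad \ell^*=\min_\mu \ell(\mu)\quad\text{s.t.}\quad c(\mu)\le C^B,\quad P(\mu)\le\epsilon .$$
We consider only feasible instances, so $P([N])\le\epsilon$. The two further constraints of [1] are treated in Section 5.4.

For request $t$, an algorithm chooses a distribution $\mu_t$ from the history and draws $A_t\sim\mu_t$. Let
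$$R_0=\sum_t(\ell(\mu_t)-\ell^*),\qquad R_1=\sum_t\Big(\frac{c(\mu_t)}{C^B}-1\Big),\qquad R_2=\sum_t\Big(\frac{P(\mu_t)}{\epsilon}-1\Big).$$
The *loss* is $\mathbb E\max\{0,R_0,R_1,R_2\}$. For example, loss $0.01T$ implies an average outage probability of at most $1.01\epsilon$. The *minimax loss* is the smallest worst-case loss of any algorithm for given $N,T,D,p,\epsilon,j,\theta$.

### 4.2 Lower Bound

Our lower bounds assume
$$p\le0.1,\qquad \epsilon\le0.1,\qquad D\ge4,\qquad N\ge\max\{10,\lambda\}. \tag{2}$$
We prove them for $D=4$. For larger $D$, multiply all ticks by $\lfloor D/4\rfloor$. This changes latency differences by a bounded factor and makes the empty set no better.

**Theorem 1.** *Assume (2), and let $\kappa=\min\{1,N/\lambda^2\}\ge1/\lambda$. For every algorithm there is an instance on which*
$$\max_{i\in\{0,1,2\}}\mathbb E R_i\ \ge\ c_0\min\Big\{T,\ \kappa\sqrt{NT/\psi}\Big\},$$
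*where $c_0>0$ is an absolute constant. The loss obeys the same bound.*

*Proof.* **Instances.** Put $m=\lceil\kappa N/8\rceil$ and $n=N-2m-1$. Since $N\ge10$, we have $n\ge N/2$. Fix $\delta\in(0,1/4]$, to be chosen later, and let $\lambda'=\lambda-\ln2-1-\delta>0$.

Set $d=3$ and $C^B=2$. Type $v$ has latency 4 with probability $e^{-H_v}$. Otherwise it finishes at the tick shown below.

| Types | Number | Tick | $H_v$ | $c_v$ |
|---|---|---|---|---|
| fast | $1$ | 1 | $\ln 2$ | $1$ |
| background | $n$ | 2 | $\lambda'/n$ | $0$ |
| good candidates | $m$ | 3 | $(1+\delta)/m$ | $1/m$ |
| bad candidates | $m$ | 3 | $(1-\delta)/m$ | $1/m$ |

Every $H_v$ is at most 2, so the floor $p$ is respected. The candidates form $m$ known pairs. An unknown $\sigma\in\{0,1\}^m$ specifies the good member of each pair.

Write $H(A)=\sum_{v\in A}H_v$, so that $P(A)=e^{-H(A)}$. Let $A^*$ contain every type except the bad candidates. It has cost 2 and outage probability $\epsilon$. Hence $\ell^*\le\ell(A^*)$.

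**Cost of a wrong choice.** Let $z$ indicate that $A$ contains the fast type. The formula for $\ell$ gives
$$4(\ell(A)-\ell(A^*))\ge(1-z)/2+P(A)-\epsilon .$$
Also $P(A)/\epsilon-1\ge H(A^*)-H(A)$. Therefore
$$
\begin{aligned}
&4(\ell(A)-\ell^*)+(c(A)-2)+(1-\epsilon)\big(P(A)/\epsilon-1\big)\\
&\qquad\ge\frac{1-z}2+\sum_v(H_v-c_v)\big(\mathbb 1\{v\in A^*\}-\mathbb 1\{v\in A\}\big)\ \ge\ \frac\delta m\,E_\sigma(A),
\end{aligned}\tag{3}
$$
where $E_\sigma(A)$ counts the pairs on which $A$ and $A^*$ differ. The last step uses $1/2+\ln2-1>0$.

**Observability of the candidates.** Let $q(A)$ be the probability that fewer than $j$ background types in $A$ have latency 2. Put $q^*=q([N])$. We claim that
$$q^*\le e^{15}\Psi,\qquad q(A)\le e\,q^*P(A)/\epsilon. \tag{4}$$

The binomial variable defining $\Psi$ has mean at most $\lambda$. If $j\ge2\lambda$, Markov's inequality gives $\Psi\ge1/2$, which proves the first claim. If $j<2\lambda$, then $\lambda-2\le\lambda'\le\lambda$ and (1) give
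$$q^*=e^{-\lambda'}\sum_{i<j}\binom ni(e^{\lambda'/n}-1)^i\le e^2\exp\Big(\frac{4\lambda^2(2m+1)}{N^2}\Big)\Psi .$$
Since $2m+1\le N^2/(4\lambda^2)+3$ and $N\ge\lambda$, this is at most $e^{15}\Psi$.

For the second claim, let $B$ be the set of background types outside $A$. They all fail with probability $e^{-H(B)}$, so $q^*\ge q(A)e^{-H(B)}$. Moreover, $H([N])\le\lambda+1$ gives $P(A)/\epsilon\ge e^{H(B)-1}$. This proves (4).

**Information bound.** We may assume $\mathbb E_\sigma R_2\le T$ for every $\sigma$, since otherwise the theorem holds. Then $\sum_t\mathbb E_\sigma P(A_t)\le2\epsilon T$.

Let $O_i$ count the duplications of pair $i$ that are live at tick 3. Such a duplication was either spared or preceded by fewer than $j$ results. By (4),
$$\sum_i\mathbb E_\sigma O_i\le 4e^{16}m\Psi T+\theta NT\le C_1N\psi T$$
for an absolute constant $C_1$.

Let $\sigma^i$ be $\sigma$ with bit $i$ flipped. Only the observations counted by $O_i$ have different conditional laws under $\sigma$ and $\sigma^i$. Each is distributed as the indicator that a Poisson variable of mean $(1\pm\delta)/m$ is positive. The divergence between Poisson laws with means $a$ and $b$ is at most $(a-b)^2/b$, so each observation contributes at most $6\delta^2/m$. The chain rule [14] yields
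$$\frac1m\sum_i\mathrm{KL}(\Pr\nolimits_\sigma,\Pr\nolimits_{\sigma^i})\le\frac{6C_1\delta^2N\psi T}{m^2}\le\frac{384\,C_1\delta^2\psi T}{\kappa^2N}.$$
Choose $\delta=\min\{1/4,\ \kappa\sqrt{N/(768C_1\psi T)}\}$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\Pr_\sigma$ and $\Pr_{\sigma^i}$ is at most $1/2$.

We finish by Assouad's method [15]. The set $A_t$ cannot be correct on pair $i$ under both $\sigma$ and $\sigma^i$. The two error probabilities thus sum to at least one minus the total variation distance. For uniform $\sigma$, it follows that $\mathbb E\,E_\sigma(A_t)\ge m/4$ for every $t$. Summing (3), some $\sigma$ satisfies
$$4\,\mathbb E_\sigma R_0+2\,\mathbb E_\sigma R_1+(1-\epsilon)\,\mathbb E_\sigma R_2\ge\delta T/4 .$$
One of the three expectations is therefore at least $\delta T/28$. □

The set of all types except the fast one is feasible for every $\sigma$. So an algorithm can meet both constraints on these instances, and any algorithm that does must pay the bound in latency regret.

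## 5 Algorithm Design

Let $\Lambda=3\ln(2NDT/\epsilon)$. We first turn the censored observations into confidence bounds, and then use them to choose duplication sets.

### 5.1 Splicing Based Latency Estimation

For each type $v$ and tick $x$, the EN keeps a list of bits. Whenever a duplication of type $v$ is live at $x$, it appends 1 if that duplication finishes in this tick, and 0 otherwise.

From these lists it builds *virtual duplications*, one after another. Each visits the ticks $1,2,\dots$ in order. At each tick it reads the first bit not used by an earlier virtual duplication, and it finishes when it reads a 1.

Let $m=m_v(x)$ be the largest number of virtual duplications that the recorded bits determine through tick $x$. Let $\hat S$ be the fraction of them that survive that tick. Define $S_v^-(x)$ and $S_v^+(x)$ as the smallest and largest $s\in[0,1]$ satisfying
$$|\hat S-s|\le\sqrt{2s(1-s)\Lambda/m}+\Lambda/m. \tag{5}$$
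If $m=0$, use 0 and 1. At $x=0$ both bounds equal 1. Substituting the bounds into the formulas of Section 3.1 defines $\ell^-$, $P^-$ and $P^+$.

Our algorithm marks each duplication independently with probability $\theta$ and spares the marked ones. For the analysis, define
$$g_v(A,x)=\mathbb 1\{v\in A\}\max\big\{\theta,\ \Pr(\text{fewer than } j \text{ types in } A\setminus\{v\}\text{ have latency}<x)\big\}.$$
This is nonincreasing in $x$. When $A$ is used, type $v$ is live at $x$ with probability at least $S_v(x-1)g_v(A,x)$. For $v\in A$, Lemma 1 gives
$$g_v(A,x)\ge\psi\min\Big\{1,\ \frac1\epsilon\prod_{u\in A\setminus\{v\}}S_u(x-1)\Big\}. \tag{6}$$
Let $G_{t,v}(x)=\sum_{s<t}g_v(\mu_s,x)$. Since its increments lie in $[0,1]$,
$$\sum_t\frac{g_v(\mu_t,x)}{1+G_{t,v}(x)}\le2\ln(1+T)\le\Lambda. \tag{7}$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-3NDTe^{-\Lambda}$ on which the following holds before every request $t$, for all $v$ and $1\le x<D$. Write $S=S_v(x)$, $G=G_{t,v}(x)$ and*
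$$\Delta_v(x)=200\bigg(\sqrt{\frac{S(1-S)\Lambda}{1+G}}+\frac{\Lambda}{1+G}\bigg).$$
*Then $S-\Delta_v(x)\le S_v^-(x)\le S\le S_v^+(x)$. If $x\le d$ and $G\ge12\Lambda/p$, then also $S_v^+(x)\le S+\Delta_v(x)$.*

*Proof.* As in the reward-stack model [14], generate all lists in advance as independent infinite Bernoulli sequences. List $(v,x)$ has parameter $\Pr(L_v=x\mid L_v\ge x)$, taken as 1 when undefined. Revealing the next bit whenever a duplication is live reproduces the law of the observations.

On these infinite lists, each virtual duplication reads only bits unused by its predecessors. The virtual latencies are therefore independent copies of $L_v$, and they do not depend on the algorithm. By Bernstein's inequality, (5) holds with $s=S_v(x)$ for all $v$, $x$ and $m\le T$, except with probability $2NDTe^{-\Lambda}$.

Let $k_{t,v}(y)$ be the recorded length of list $(v,y)$. For indicators $I_s$ with conditional means $q_s$, the process $\exp(\sum_s(q_s/2-I_s))$ is a supermartingale. So, except with probability $NDe^{-\Lambda}$,
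$$k_{t,v}(y)\ge\tfrac12S_v(y-1)G_{t,v}(y)-\Lambda\quad\text{for all }t,v,y.$$
Let $\mathcal E$ be the intersection of these two events. On it, $S_v^-(x)\le S\le S_v^+(x)$.

Suppose that $S_v(x-1)G\ge12\Lambda$, and put $m_0=\lfloor G/8\rfloor\ge G/16$. By (5), the number of bits that the first $m_0$ virtual duplications need at a tick $y\le x$ is at most
$$2m_0S_v(y-1)+2\Lambda\le\tfrac12S_v(y-1)G-\Lambda\le k_{t,v}(y).$$
Hence $m=m_v(x)\ge G/16$.

If $s$ and $S$ both satisfy (5), then $s(1-s)\le S(1-S)+|s-S|$ implies
$$|s-S|\le6\sqrt{S(1-S)\Lambda/m}+6\Lambda/m\le\Delta_v(x).$$
This proves both width bounds in the present case, which includes the case $x\le d$, $G\ge12\Lambda/p$.

If instead $S_v(x-1)G<12\Lambda$, then $S\le\min\{1,12\Lambda/G\}\le\Delta_v(x)$. The lower bound follows from $S_v^-(x)\ge0$. □

### 5.2 Obtaining the Duplication Set

The algorithm first finds a set that is safe but still leaves the deadline observable. It uses this set to protect the requests on which each type is examined.

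It then solves an optimistic version of P1. The solution may put a small weight on a set with a very large outage probability. Estimation errors on that set would be magnified by $1/\epsilon$, so the algorithm reduces its weight.

**Algorithm 1. Duplication With Cancellation** (stop after $T$ requests)

1. Set $n_0=\lceil10^7N^2\Lambda/(p^2\psi)\rceil$ and $k=N$.
2. Use $[k]$ for $n_0$ requests. If $\min_{x\le d}\prod_{v\le k}S_v^+(x)\le p\epsilon$, decrease $k$ by one and repeat this step.
3. For each $v\in[N]$, use $[k]\cup\{v\}$ for $n_0$ requests.
4. For each remaining request $t$:
   - Let $\nu_t$ minimize $\ell^-(\nu)$ subject to $c(\nu)\le C^B$ and $P^-(\nu)\le\epsilon$. If this is infeasible, let $\nu_t$ select $[N]$.
   - Set $a(A)=P^-(A)/P^+(A)$ if $P^-(A)>\epsilon$, and $a(A)=1$ otherwise.
   - Draw $A_t$ from $\mu_t(A)=\nu_t(A)a(A)/Z_t$, where $Z_t$ normalizes the weights.

### 5.3 Algorithm Performance Analysis

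**Theorem 2.** *On every feasible instance of the model in Section 3, Algorithm 1 has loss*
$$O\bigg(\sqrt{\frac{NT\Lambda^3}{p\psi}}+\frac{N^4\Lambda^2}{p^2\psi}\bigg).$$
*Consequently, under (2), for fixed $p$ and $T\ge N^7/\psi$, the minimax loss is $\sqrt{NT/\psi}$ up to factors polynomial in $\Lambda$.*

*Proof.* Every $R_i$ is at most $TN/\epsilon$, so the complement of $\mathcal E$ contributes at most 1 to the loss. We work on $\mathcal E$. By Lemma 2 and the choice of $n_0$,
$$x\le d\ \text{ and }\ G_{t,v}(x)\ge n_0p\psi/2\quad\Longrightarrow\quad|S_v^\pm(x)-S_v(x)|\le\frac{S_v(x)}{4N}. \tag{8}$$

**Steps 2 and 3.** Initially $P([k])\le\epsilon$. The test can pass only if $P([k])\le p\epsilon$, and then $P([k-1])\le\epsilon$. So every set used in these steps meets the outage target.

When Step 2 stops, $P([k])\ge p\epsilon/2$. Otherwise, take the first tick $x\le d$ with $\prod_{v\le k}S_v(x)<p\epsilon/2$. The product at $x-1$ is at least $p\epsilon/2$. By (6), the last $n_0$ requests make (8) applicable at $x$ for every $v\le k$. Then
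$$\prod_{v\le k}S_v^+(x)\le e^{1/4}p\epsilon/2<p\epsilon,$$
and the test would have passed.

By (6) again, Step 3 makes (8) applicable at $x=d$ for every type. From then on,
$$P^+(A)\le2P^-(A)\quad\text{for every }A. \tag{9}$$
These two steps use at most $2Nn_0$ requests. They add at most $2N^2n_0$ to each $R_i$.

**One request of Step 4.** Define
$$\rho(A)=\min\{1,P(A)/\epsilon\},\qquad w_t(A)=\rho(A)\frac{P^+(A)-P^-(A)}{P(A)},\qquad W_t=w_t(\nu_t).$$
By (9), $1/2\le a\le1$. Thus $Z_t\ge1/2$ and $\nu_t\le2\mu_t$. We claim that every set satisfies
$$1-a\le w_t,\qquad aP\le P^-+2\epsilon w_t .$$
If $P^->\epsilon$, then $\rho=1$, $1-a=(P^+-P^-)/P^+\le w_t$ and $aP\le P^-$. Otherwise $a=1$ and $P\le2\epsilon$. Then $P\le2\epsilon\rho$, so $P-P^-\le w_tP/\rho\le2\epsilon w_t$.

It follows that $1/Z_t\le1+2(1-Z_t)\le1+2W_t$. The Oracle solution is feasible for the optimistic program, so $\ell^-(\nu_t)\le\ell^*$. We obtain
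$$\ell^-(\mu_t)\le\ell^*+2W_t,\qquad \frac{c(\mu_t)}{C^B}\le1+2W_t,\qquad \frac{P(\mu_t)}\epsilon\le1+6W_t. \tag{10}$$
It remains to sum $W_t\le2w_t(\mu_t)$ and $\ell(\mu_t)-\ell^-(\mu_t)$ over Step 4.

**Outage estimation error.** By (9) and Lemma 2,
$$w_t(A)\le4\rho(A)\sum_{v\in A}\frac{\Delta_v(d)}{S_v(d)}\le800\,\rho(A)\sum_{v\in A}\Big(\sqrt{(1-S_v(d))u_{t,v}}+u_{t,v}\Big),$$
where $u_{t,v}=\Lambda/(p(1+G_{t,v}(d)))$. For $v\in A$, (6) gives $\rho(A)\le g_v(A,d)/\psi$. So (7) yields
$$\sum_t\mathbb E_{A\sim\mu_t}\Big[\rho(A)\sum_{v\in A}u_{t,v}\Big]\le\frac{N\Lambda^2}{p\psi}.$$
Also,
$$\rho(A)\sum_{v\in A}(1-S_v(d))\le\rho(A)\ln\frac1{P(A)}\le\lambda+1\le\Lambda .$$
The Cauchy–Schwarz inequality now gives
$$\sum_tW_t=O\bigg(\sqrt{\frac{NT\Lambda^3}{p\psi}}+\frac{N\Lambda^2}{p\psi}\bigg).$$

**Latency estimation error.** Fix $1\le x<D$, and put $r_v(A)=\prod_{u\in A\setminus\{v\}}S_u(x)$. Telescoping gives
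$$\prod_{v\in A}S_v(x)-\prod_{v\in A}S_v^-(x)\le\sum_{v\in A}r_v(A)\Delta_v(x).$$
We have $r_v(A)\le g_v(A,x)$. Moreover, $\sum_{v\in A}r_v(A)(1-S_v(x))\le1$, since this is the probability that exactly one latency in $A$ is at most $x$.

By (7) and Cauchy–Schwarz, the displayed error, averaged over $\mu_t$ and summed over $t$, is $O(\Lambda\sqrt{NT}+N\Lambda^2)$. Averaging over $x$ gives the same bound for $\sum_t(\ell(\mu_t)-\ell^-(\mu_t))$. With (10), this proves the upper bound.

If $T\ge N^7/\psi$, then $N^4/\psi\le\sqrt{NT/\psi}\le T$. The last assertion follows from Theorem 1. □

### 5.4 Limitations of Our Algorithm

Algorithm 1 optimizes over all duplication sets, and we do not claim polynomial running time. Its start-up term is not optimized in $N$. Theorem 2 also does not cover the varying availability and unknown costs of [1], although the lower bounds apply to any model containing ours.

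One further restriction is unavoidable. Let $X=(L_A-d)^+/D$ and $I=\mathbb 1\{L_A>d\}$. The extreme-value constraints [1, (7), (8)] have the form
$$\mathbb E[(X-b_1)I]\le0,\qquad\mathbb E[(X^2-b_2)I]\le0,$$
with known $b_1,b_2\in[0,1]$. Add them to P1. Let $R_3$ and $R_4$ be the sums over $t$ of their left sides under $\mu_t$, divided by $\epsilon$. Include both in the maximum that defines the loss.

**Theorem 3.** *Consider this extended problem without cancellation. Under (2), if $T\le(1024\epsilon)^{-3}$, every algorithm has loss $\Omega(T^{2/3})$ on some feasible instance. Conversely, for every $T$, some algorithm has loss $O(N\sqrt\Lambda\,T^{2/3}/p+N^3\Lambda/p^2)$ on all feasible instances.*

The constraints reward occasional deliberate near misses, which lower the conditional mean excess. The type that supplies them matters greatly but is rarely used. This creates a costly revealing action, as in partial monitoring [16].

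*Proof.* **Lower bound.** Take $D=4$, $d=2$, $b_1=3/8$ and $b_2=9/32$. These correspond to $\sigma=3/8$ and $\xi=0$ in [1], and the second-moment constraint always holds. For larger $D$, rescale the thresholds with the ticks. Set $C^B=1+2\epsilon$ and use the following types.

- A set $B$ of $N-3$ identical types has cost 0, latencies in $\{2,4\}$ and $P(B)=10\epsilon/3$.
- Type $f$ has cost 1. Its latency is 1 with probability $1/2$, and 4 otherwise.
- Type $r$ has cost 1. Its latency is 2 with probability $9/10$, and 4 otherwise.
- Type $u$ has cost 3. Its latency is 3 with probability $3/4+\delta/2$, and 4 otherwise.

By (2), all types respect the floor $p$. Instance 0 has $\delta=0$, and instance 1 has $\delta=T^{-1/3}/4$.

For a distribution over sets, let $\epsilon o$ and $\epsilon o'$ be the outage probabilities contributed by sets without and with $u$. The outage constraint is $o+o'\le1$. The increment of $8R_3$ is $o-(1/2+\delta)o'$.

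Use $B\cup\{f\}$ with probability $\delta/4$, use $\{u\}$ with probability $\epsilon(2-\delta)/3$, and otherwise use $B\cup\{r\}$. Then $o\le(1+\delta)/3$ and $o'=(2-\delta)/3$, and all constraints hold. Every set satisfies
$$0\le\ell(A)-\tfrac12+\tfrac18\mathbb 1\{f\in A\}\le P(A)/2, \tag{11}$$
so $\ell^*\le1/2-\delta/32+\epsilon/2$.

Suppose that the loss on instance 0 is at most $10^{-4}T^{2/3}$. Define
$$\varphi(A)=3\,\mathbb 1\{u\notin A\}P(A)/\epsilon+c(A)-2 .$$
If $u\in A$, then $\varphi\ge1$. Otherwise $\varphi$ is at least $8$, $0$, $4$ or $1/2$, according as $A\cap\{f,r\}$ is $\emptyset$, $\{r\}$, $\{f\}$ or $\{f,r\}$. On instance 0,
$$\sum_t\varphi(\mu_t)=C^BR_1+R_2+16R_3+2\epsilon T .$$
Hence the expected number of requests that use $f$ or $u$ is at most
$$38\cdot10^{-4}T^{2/3}+4\epsilon T\le T^{2/3}/128 .$$

Each use of $u$ contributes divergence at most $3\delta^2$ between the instances. The total is at most $3/2048$, so the total variation distance is below $1/4$.

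Let $F=\sum_t\Pr_{A\sim\mu_t}(f\in A)$, which is a function of the history. By Markov's inequality, $F\le T^{2/3}/32$ with probability at least $3/4$ on instance 0, and hence at least $1/2$ on instance 1. On that event in instance 1, (11) gives
$$R_0\ge\frac{\delta T}{32}-\frac{\epsilon T}2-\frac F8\ge\frac7{2048}T^{2/3}.$$

**Upper bound.** Use $[N]$ for the first $n=\lceil T^{2/3}+16N^2\Lambda/p^2\rceil$ requests, or for all requests if $n\ge T$. This adds at most $Nn$ to each $R_i$.

By Hoeffding's inequality, all empirical survival functions are within $\eta=\sqrt{\Lambda/n}$ of the truth, except on an event that contributes $O(1)$ to the loss. Put $\gamma=2N\eta/p\le1/2$. For $x\ge d$,
$$\Big|\prod_{v\in A}\hat S_v(x)-\prod_{v\in A}S_v(x)\Big|\le\prod_{v\in A}(S_v(d)+\eta)-P(A)\le\gamma P(A).$$
Each of $P(A)$, $\mathbb EX$ and $\mathbb EX^2$ combines these products with nonnegative weights of total at most 1. Its estimation error is therefore at most $\gamma P(A)$. The latency error is at most $\gamma$.

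Solve the estimated problem with outage bound $(1+\gamma)\epsilon$ and with both moment constraints relaxed by $2\gamma\epsilon$. The Oracle solution is feasible for it. The resulting distribution has true outage probability at most $(1+4\gamma)\epsilon$, moment violations at most $8\gamma\epsilon$, and latency at most $\ell^*+2\gamma$. Using it for the remaining requests gives total loss $O(Nn+\gamma T)$. □

## 6 Evaluation

We compare cancellation rules for P1 by evaluating the bounds. No simulation is involved.

### 6.1 Impact of Waiting for More Results

**Corollary 1.** *Fix $p\le0.1$, $D\ge4$, $\alpha\in[0,1]$ and $\tau>0$, and let $\theta=0$. Let $\epsilon\to0$ with $N/\lambda\to\infty$, $N=\epsilon^{-o(1)}$, $j/\lambda\to\alpha$ and $T=\epsilon^{-\tau+o(1)}$. Put $J(\alpha)=1-\alpha+\alpha\ln\alpha$, with $J(0)=1$. The minimax loss per request is bounded away from zero if $\tau<J(\alpha)$. It equals $\epsilon^{(\tau-J(\alpha))/2+o(1)}$ if $\tau>J(\alpha)$.*

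*Proof.* Let $\Psi_\infty=\Pr(\mathrm{Poisson}(\lambda)<j)$. The binomial variable defining $\Psi$ counts the nonzero terms among $N$ independent Poisson variables of mean $\lambda/N$. Hence $\Psi\ge\Psi_\infty$. Letting the larger index in (1) tend to infinity gives $\Psi\le e^{j\lambda/N}\Psi_\infty$.

Stirling's formula, applied to the largest term of $\Psi_\infty$, now gives $\Psi=\epsilon^{J(\alpha)+o(1)}$. Substitute this into Theorems 1 and 2. □

Thus waiting for any fixed number of results leaves the learning time at $\epsilon^{-1+o(1)}$. The exponent reaches zero only at $j\approx\ln(1/\epsilon)$. The table shows the approximate factor $\Psi_\infty^{-1/2}$ by which cancellation multiplies the rate for large $N$.

| Target | $j=1$ | $j=2$ | $j=5$ | $j=10$ | $j=20$ |
|---|---|---|---|---|---|
| $\epsilon=10^{-5}$ | 316 | 89 | 9.7 | 1.9 | 1.0 |
| $\epsilon=10^{-9}$ | 31,600 | 6,800 | 326 | 18 | 1.6 |

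### 6.2 Impact of Sparing

Take $j=1$ and $\theta=1/N$, so that on average at most one duplication per request is spared. For fixed $p$, Theorem 2 gives loss $\tilde O(N\sqrt T+N^5)$, which depends only logarithmically on $\epsilon$. Under (2), if $\epsilon\le1/N$ and $T\ge N^2$, Theorem 1 shows that no adaptive choice of the spared duplications improves the term $N\sqrt T$ by more than logarithmic factors.

Sparing is more effective than waiting because the next few results usually arrive well before the deadline. A spared duplication is followed to the deadline whatever the others do.

## 7 Conclusion

For independent, individually unreliable and always-available vehicles with known costs, we determined the price of cancellation up to logarithmic factors, after a start-up period. It is governed by one binomial tail probability. The decision of Li *et al.* to keep slower duplications is worth a factor of $\epsilon^{-1/2}$ in loss, and sparing one duplication per request retains this benefit up to a factor of $\sqrt N$. Their extreme-value constraints create a separate $T^{2/3}$ obstruction. The optimal start-up cost and the minimax loss under varying availability remain open.

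## References

[1] Q. Li, X. Ma, A. Zhou, C. Joo, and S. Wang, "Online service request duplicating for vehicular applications," *IEEE Trans. Mobile Comput.*, 2023, doi: 10.1109/TMC.2022.3148170.

[2] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

[3] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[4] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. COLT*, 2016.

[5] Y. Wang, W. Chen, and M. Vojnović, "Combinatorial bandits for maximum value reward function under max value-index feedback," arXiv:2305.16074, 2023.

[6] Y. Chen, S. Wang, L. Huang, and W. Chen, "On the sublinear regret of continuous K-max bandits," arXiv:2502.13467, 2025.

[7] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 2, no. 2, 2017.

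[8] Y. Sun, S. Zhou, and Z. Niu, "Distributed task replication for vehicular edge computing: Performance analysis and learning-based algorithm," *IEEE Trans. Wireless Commun.*, vol. 20, no. 2, 2021.

[9] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *J. ACM*, vol. 65, no. 3, 2018.

[10] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014.

[11] M. Angjelichinoski, K. F. Trillingsgaard, and P. Popovski, "A statistical learning approach to ultra-reliable low latency communication," *IEEE Trans. Commun.*, vol. 67, no. 7, 2019.

[12] E. L. Kaplan and P. Meier, "Nonparametric estimation from incomplete observations," *J. Amer. Statist. Assoc.*, vol. 53, 1958.

[13] G. Pledger and F. Proschan, "Comparisons of order statistics and of spacings from heterogeneous distributions," in *Optimizing Methods in Statistics*. Academic Press, 1971.

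[14] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, no. 3, 2006.
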